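# Selfish Coalitional FL: A Reward That Makes Every Nash Stable Partition Balanced

Claude

*Autonomous unpublished manuscript*

***Abstract*—In coalitional federated learning (FL), self-interested devices with complementary data form small coalitions to reduce data heterogeneity. How to reward them has been an open question. We give a reward under which every Nash stable partition matches, up to a constant factor, the best worst-case guarantee of a central planner. We consider equal-size datasets with arbitrary distributions over $C$ labels and $Z$ coalitions of target size $\ell$. The server knows the devices' costs and the mean and covariance of their label distributions. If it recruits at most half of the devices, every coalition in every Nash stable partition has at most $\ell$ members and earth mover's distance (EMD) at most $8C/\ell$. For $\ell\ge C$, no method can guarantee less than $(C-1)/(2\ell)$. If it recruits all devices, the coalitions share a common label histogram of mass at least $\ell-C$, and no planner can guarantee more than $\ell-C+C/Z$. Stable partitions always exist. From a random start, selfish moves reach the rate $O(C/\ell)$ within $Z\ell$ moves in expectation. We also show that the population mean alone is not enough. For $\ell/C$ large, every upper semicontinuous marginal-contribution reward built only from that mean and the pooled histogram admits a stable pair of coalitions that is either very unequal in size or has EMD $\Omega(\sqrt{C/\ell})$, the rate of random grouping.**

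***Index Terms*—Coalition formation game, data heterogeneity, federated learning, reward design, vector balancing.**

## I. Introduction

### A. Background and Motivations

Federated learning (FL) trains a shared model on data that stay with the devices [2], and it suffers when the devices' label distributions differ. Zhang, Ma, Mao, and Chen [1] proposed *coalitional FL* as a remedy. Devices with complementary data form coalitions, and each coalition trains as one learner. The server pays for balance, measured by the earth mover's distance (EMD) from the population [3]. Coalitions must stay small, because each member loses privacy to all the others. The design of the reward is listed in [1] as future work.

Two benchmarks frame this problem. With $C$ labels and coalitions of $\ell$ devices, random grouping gives EMD $O(\sqrt{C/\ell})$, while a central planner can reach $O(C/\ell)$ by linear-algebraic rounding [4], [5], [6]. Rounding coordinates many devices at once, whereas a selfish device evaluates only its own move. No bound on the heterogeneity of stable partitions is given in [1].

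*Key Question 1: Is there a reward under which every stable partition attains the planner's rate?*

Stability itself is also in doubt. In [1], a stable partition may fail to exist when the server selects only some coalitions, and the number of iterations needed to reach one is left open.

*Key Question 2: Do such partitions always exist, and can devices reach the planner's rate quickly?*

The natural rewards are functions of a coalition's pooled label histogram, such as its EMD, its $\chi^2$ distance or its KL divergence from the population. They use nothing about the population except its mean.

*Key Question 3: What must the server know about the population?*

### B. Contributions

We charge each device for the inner product of its label deviation with that of its coalition, in the Mahalanobis metric of the population. We assume equal-size datasets, known costs and verifiable label distributions. Optimality always refers to the worst case over populations.

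- *Balanced Stable Partitions:* If the server recruits at most half of the devices, every coalition in every Nash stable partition has between $\ell-2C$ and $\ell$ members and EMD at most $8C/\ell$ (Theorem 2). If it recruits all devices, the weighted EMD is at most $4C/\ell$, and the coalitions share a histogram of mass at least $\ell-C$ (Theorem 3). The rate is optimal, and the loss $C$ is optimal up to the factor $1-1/Z$ for $Z$ coalitions.
- *Existence and Convergence:* A stable partition exists for every privacy sensitivity. From a random start, at most $Z\ell$ selfish moves in expectation give an approximately stable partition with the same rate (Theorem 1).
- *Limits of Mean-Based Rewards:* With two coalitions and $\ell/C$ large, no upper semicontinuous marginal-contribution reward that knows only the population mean improves on the random rate while keeping sizes comparable (Theorem 5). The covariance closes this gap, and it need only be known to accuracy $1/\ell$ (Theorem 6).

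Section II reviews earlier work. Section III gives the model and benchmarks, Section IV the game, and Section V the analysis of stable partitions. Section VI studies the server's information, and Section VII concludes. All proofs are in the appendices. We report no experiments.

## II. Related Work

### A. Grouping Devices With Complementary Data

Bellet et al. [7], Zeng et al. [8], and J. Zhang et al. [9] build groups or cohorts whose pooled labels are close to balanced. Wang et al. [10] analyze random grouping in hierarchical SGD. In these works the groups are imposed on the devices.

### B. Coalition Games in FL

Our cost model comes from [1]. Donahue and Kleinberg [11] bound the price of anarchy in a different game, where each player minimizes its own estimation error. Hasan [12] uses potential games to obtain stable, budget-feasible coalitions in clustered FL. Our existence proof is the standard potential argument for symmetric additively separable games, due to Bogomolnaia and Jackson [13].

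### C. Vector Balancing and Experimental Design

That a planner can balance vectors with an error linear in the dimension is classical. See Beck and Fiala [4], Bárány and Grinberg [5] and, for many parts, Bárány and Doerr [6]. The Mahalanobis criterion is standard in experimental design [14], [15]. Krieger et al. [16] analyze greedy pair switching for random covariates, and Bhardwaj et al. [17] study the greedy inner-product rule for partitioning feature vectors. Summing local optimality conditions against leverage scores is familiar from the analysis of exchange algorithms for optimal design [18].

To our knowledge, what is new here is that *every* equilibrium under single moves attains the rounding bound, for arbitrary data, together with the impossibility result for rewards that know only the mean.

## III. Coalitional FL Under Data Heterogeneity

### A. System Model

There are $K$ devices with equally many samples and $C\ge2$ labels. Device $k$ has label distribution $p_k$. We write

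$$p=\frac1K\sum_kp_k,\qquad v_k=p_k-p,\qquad \Gamma=\frac1K\sum_kv_kv_k^\top .$$

A coalition $z$ with $l_z$ members has histogram $H_z=\sum_{k\in z}p_k$ and imbalance $s_z=\sum_{k\in z}v_k=H_z-l_zp$.

*Definition 1 (GEMD and Weighted EMD [1]):* The group EMD of a nonempty coalition is $\bar d_z=\|s_z\|_1/l_z$. The weighted EMD of a family of coalitions is $D=\sum_z\|s_z\|_1/\sum_zl_z$.

*Definition 2 (Common Mass):* The common mass of a family of coalitions is $\sum_{i=1}^C\min_zH_z(i)$, the mass of the largest histogram contained in all of them.

As in [1], a member $k$ of coalition $z$ bears an energy cost $E_k$ and a privacy loss $c_k\varepsilon(l_z-1)$, where $0<c_k\le1$ and $\varepsilon>0$. The server knows these parameters, $p$ and $\Gamma$. It can verify the label distributions of the devices it pays.

### B. Performance Benchmarks

For a uniformly random set of $\ell$ devices, $H_z(i)$ has variance at most $\ell p(i)$. Hence $\mathbb E\,\bar d_z\le\sqrt{C/\ell}$. The next result limits what any planner can do.

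*Proposition 1:* Each of the following holds for a suitable population.

1. If $\ell\ge C$ and $2\ell$ divides $K$, every nonempty set of at most $\ell$ devices has GEMD at least $(C-1)/(2\ell)$.
2. For any $Z\ge2$ and some arbitrarily large $K$, every partition into $Z$ coalitions has common mass at most $K/Z-C(1-1/Z)$.
3. If $K=Z\ell$, $Z\ge2$ and $\ell\ge C$, every partition into $Z$ coalitions of size at least $\ell/2$ has $D\ge(C-1)/(6\ell)$.

*Proof:* See Appendix A. □

In [1], a selected coalition receives a fixed multiple of its score $\bar c_z=1-\bar d_z/2$. This reward has a structural defect.

*Proposition 2:* Any two disjoint coalitions satisfy $\bar c_{y\cup z}\le\bar c_y+\bar c_z$.

*Proof:* See Appendix A. □

A merged coalition is thus never paid more than its parts would be. In particular, the merge test (13) of [1] is never met, so Algorithm 1 of [1], as printed, returns its initial singletons. Any cooperation in that game must come from competition for selection.

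## IV. Reward Design and Devices' Coalition Formation Game

### A. Server's Reward

The server opens $Z$ coalitions with target size $\ell\ge1$ and commits to paying all their members. It thus offers $Z\ell$ seats, and we call $\varphi=Z\ell/K\le1$ the recruited fraction. It announces a positive semidefinite matrix $M$. Unless stated otherwise, $M=\Gamma^+$ is the pseudoinverse of $\Gamma$. A member $k$ of coalition $z$ receives

$$R_k=E_k+c_k\varepsilon\,(\ell-1-v_k^\top Ms_z).$$

After costs, its payoff is

$$P_k=c_k\varepsilon\,(\ell-l_z-v_k^\top Ms_z).\tag{1}$$

A device earns more in a coalition that lacks the labels it holds. If each device holds a single label, (1) acts as a quota of $\ell p(i)$ seats for label $i$. The inverse covariance extends such quotas to arbitrary mixtures.

### B. Coalition Formation Game

*Game 1:*
- *Players:* the $K$ devices.
- *Strategies:* device $k$ picks a coalition $h_k\in\{1,\dots,Z\}$. If $\varphi<1$, it may instead stay idle, written $h_k=0$.
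- *Payoffs:* (1) for members and $0$ for idle devices.

*Definition 3 (Stable Partition):* A pure strategy profile is *$\gamma$-stable* if no device $k$ can gain more than $\gamma c_k\varepsilon$ by changing its own strategy. It is *Nash stable* if this holds with $\gamma=0$.

This is the usual Nash condition. The definition in [1] also lets incumbents veto an entrant, and our quality guarantees assume no veto. The tolerance $\gamma$ absorbs modeling errors: if all true payoffs are within $\gamma c_k\varepsilon/2$ of those in Game 1, every true equilibrium is $\gamma$-stable.

We use the following notation throughout. Let $\pi=\ell/K$, let $\mathbf 1_z$ be the indicator vector of coalition $z$, and put

$$W_{kj}=\frac{1+v_k^\top Mv_j}{K},\qquad x_z=\mathbf 1_z-\pi\mathbf 1,\qquad t_z=Wx_z,\qquad Q=\sum_{z=1}^Zx_z^\top Wx_z .$$

The matrix $W$ is positive semidefinite, and $W\mathbf 1=\mathbf 1$ because $\sum_kv_k=0$. Therefore

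$$t_z(k)=\frac{l_z-\ell+v_k^\top Ms_z}{K},\qquad \sum_kt_z(k)=l_z-\ell,\qquad Q=\sum_z\frac{(l_z-\ell)^2+s_z^\top Ms_z}{K}.\tag{2}$$

Set $t_0=0$. In units of $c_k\varepsilon K$, device $k$ currently has *cost* (negative payoff) $t_{h_k}(k)$. Its cost after moving to another coalition $z\ge1$ would be $t_z(k)+W_{kk}$.

For $M=\Gamma^+$, the matrix $W$ is an orthogonal projection, and

$$\operatorname{tr}W=1+\operatorname{rank}\Gamma\le C,\qquad \sum_kt_z(k)\,v_k=\Gamma\Gamma^+s_z=s_z .\tag{3}$$

### C. Coalition Formation Algorithm

**Algorithm 1: Selfish Coalition Formation**

1. Each device independently joins each coalition with probability $\ell/K$, and stays idle with the remaining probability $1-\varphi$.
2. The server posts $l_z$ and $Ms_z$ for every coalition and keeps them up to date.
3. While some device $k$ can gain more than $\gamma c_k\varepsilon$, any such device makes any such move.

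A device needs only its own data and the posted aggregates.

*Theorem 1:* For every $\varepsilon>0$ and every positive semidefinite $M$, every sequence of strictly improving moves is finite, so a Nash stable partition exists. For $M=\Gamma^+$ and $\gamma>0$, Algorithm 1 reaches a $\gamma$-stable partition after at most $Z\ell C/\gamma$ moves in expectation. From an arbitrary start, it needs at most $3K^2/(2\gamma)$ moves.

*Proof:* See Appendix B. □

With $\gamma=C$, the expected number of moves is at most one per seat. The next section shows that this tolerance costs only a constant factor in heterogeneity.

## V. Analysis of Nash Stable Partitions

### A. Key Inequality

The number $-t_z(k)$ measures how strongly coalition $z$ attracts device $k$. Define

$$\delta_k=\max\Big\{0,\ \max_{1\le z\le Z}\big(-t_z(k)\big)\Big\},\qquad \Delta=\sum_k\delta_k .$$

*Lemma 1:* Let $M$ be positive semidefinite and let the partition be $\gamma$-stable. Then every coalition satisfies

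$$l_z\ge\ell-\Delta,\qquad \sum_k|t_z(k)|\le2\Delta+l_z-\ell.\tag{4}$$

Moreover:

1. If $\varphi<1$, then $\Delta\le(\operatorname{tr}W+\gamma)/(1-\varphi)$, and $s_z^\top Ms_z\le l_z(\ell+\gamma-l_z)$ for every $z$.
2. If $\varphi=1$, then $\Delta+Q\le\operatorname{tr}W+\gamma$.

*Proof:* See Appendix C. □

The usual analysis of local search keeps only the quadratic term $Q$, which yields the random rate. Lemma 1 also keeps $\Delta$, the total attraction that the devices resist, and so bounds $t_z$ in the $\ell_1$ norm. The choice $M=\Gamma^+$ turns this into a bound on the imbalance, because by (3) the numbers $t_z(k)$ are then coefficients that express $s_z$ in terms of the devices' own vectors.

### B. When the Server Recruits a Subset of Devices

*Theorem 2:* Let $M=\Gamma^+$, $\varphi<1$ and $\Delta_*=(C+\gamma)/(1-\varphi)$. In every $\gamma$-stable partition, the common mass is at least $\ell-\Delta_*$ and all sizes lie in $[\ell-\Delta_*,\ell+\gamma]$. Every nonempty coalition satisfies

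$$\bar d_z\le\frac{4\Delta_*+2\gamma}{\ell}.$$

In particular, if $\varphi\le1/2$, every Nash stable partition has $\ell-2C\le l_z\le\ell$ and $\bar d_z\le8C/\ell$. Its total reward exceeds the devices' total cost by at most $2C\varepsilon$ per seat.

*Proof:* See Appendix D. □

By Proposition 1, the rate is optimal even for a planner who picks a single coalition from the whole population. Since the bound holds for each coalition, it holds for any subset the server uses. No selection step is needed to reach this rate.

### C. When the Server Recruits All Devices

*Theorem 3:* Let $M=\Gamma^+$ and $\varphi=1$. Every $\gamma$-stable partition satisfies

$$\sum_{i=1}^C\min_zH_z(i)\ \ge\ \ell-C-\gamma,\qquad D\le\frac{4(C+\gamma)}{\ell}.$$

*Proof:* See Appendix D. □

At $\gamma=0$, the worst equilibrium loses mass at most $C$, while a planner can be forced to lose $C(1-1/Z)$. Participation can be made individually rational by a bonus $c_k\varepsilon KW_{kk}$ that does not depend on the coalition. Indeed, $\sum_zt_z=0$, so a Nash stable partition has $t_{h_k}(k)\le W_{kk}+\min_zt_z(k)\le W_{kk}$.

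Theorem 3 does not cap the size of an individual coalition. If all sizes must equal $\ell$, devices can exchange places instead. An exchange between $k$ and $j$ raises $P_k/c_k+P_j/c_j$ exactly when it lowers $\sum_zs_z^\top\Gamma^+s_z$.

*Theorem 4:* Let all $K=Z\ell$ devices be split into coalitions of exactly $\ell\ge3$ members. If no exchange of two devices lowers $\sum_zs_z^\top\Gamma^+s_z$, then $D\le8(C-1)/(\ell-2)$.

*Proof:* See Appendix E. □

This is also a worst-case guarantee for pair switching under the Mahalanobis criterion, with no distributional assumption.

### D. Model Accuracy

Under label skew, coalition $z$ has loss $\sum_i(H_z(i)/l_z)f_i$, where $f_i$ is the loss on label $i$. The target is the minimizer $\omega^*$ of $F=\sum_ip(i)f_i$. A standard contraction argument converts our bounds into accuracy.

*Corollary 1:* Let each $f_i$ be $\beta$-smooth and $\mu$-strongly convex, with $\|\nabla f_i(\omega^*)\|\le G$. In each round, let every nonempty coalition take $T$ exact gradient steps of size $\eta\le1/\beta$, and let the server average with weights proportional to $l_z$. Then, after $m$ rounds,

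$$\|\omega_m-\omega^*\|\le(1-\eta\mu)^{mT}\|\omega_0-\omega^*\|+GD/\mu .$$

If $\ell>2C$ and either $\varphi\le1/2$ or $\varphi=1$, the limiting excess loss at every Nash stable partition is at most $32\beta G^2C^2/(\mu^2\ell^2)$, for every $T$.

*Proof:* See Appendix F. □

The common mass gives a second guarantee that needs no convexity. If each coalition down-weights its labels to the common histogram, all coalitions have the same loss function. Each still retains at least $\ell-\Delta$ devices' worth of data.

## VI. Server's Information Requirement

### A. Rewards That Know Only the Mean

A *histogram rule* is an upper semicontinuous function $\Phi:\mathbb R_+^C\to\mathbb R$. It may depend on $p$, $\ell$ and $Z$, but not otherwise on the population. It defines a game in which a device's payoff is a positive multiple of its marginal contribution $\Phi(H_z)-\Phi(H_z-p_k)$, plus a constant. A move is then profitable exactly when it raises $\sum_z\Phi(H_z)$.

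This class includes any penalty on size combined with any continuous distance from $p$. For $\varphi=1$, our game has the same form, with $\Phi=-\frac12[(l_z-\ell)^2+s_z^\top\Gamma^+s_z]$. The only difference is that our $\Phi$ depends on $\Gamma$.

*Theorem 5:* Let $C=3m$ and $\ell=mn$ for integers $m\ge1$ and $n\ge160000$. Let $Z=2$, $K=2\ell$, and let $p$ be uniform. For every histogram rule $\Phi$, there are a population with mean $p$ and a partition with the following properties.

1. No single move and no exchange raises $\sum_z\Phi(H_z)$.
2. Either some coalition has more than $3\ell/2$ members, or $D\ge\frac1{600}\sqrt{C/\ell}$.

If sizes are fixed at $\ell$ and only exchanges are allowed, the second alternative holds. If $\Phi$ is concave, the same statements hold for every even $Z$, with $K=Z\ell$.

*Proof:* See Appendix G. □

In the bad populations, the imbalance lies in a direction along which devices differ only slightly. Every available move also causes a large sideways change, which hides the small gain. The inverse covariance magnifies exactly these thin directions.

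### B. Approximate Covariance and General Heterogeneity

Lemma 1 uses only $\sum_kv_k=0$. We may therefore replace $p_k$ by any feature vector $u_k$ in a Euclidean space, such as a gradient or a kernel embedding of the local data. Put $v_k=u_k-\bar u$, where $\bar u$ is the population mean, and define $\Gamma$ and $s_z$ as before. Let $\kappa=1/(1-\varphi)$ if $\varphi<1$, and $\kappa=1$ if $\varphi=1$.

*Theorem 6:* At every Nash stable partition, the following bounds hold for each coalition if $\varphi<1$, and on average over the coalitions if $\varphi=1$.

1. Let $M=\Gamma^+$ and $d=1+\operatorname{rank}\Gamma$. For every seminorm with $\max_k\|v_k\|\le B$, we have $\|s_z\|\le2\kappa Bd$.
2. Let $\hat\Gamma$ be symmetric with $\|\hat\Gamma-\Gamma\|_{\rm op}\le\tau$, where $\tau>0$. Let $M=(\hat\Gamma+2\tau I)^{-1}$ and $d_\tau=1+\operatorname{tr}\big(\Gamma(\Gamma+\tau I)^{-1}\big)$. If $\max_k\|v_k\|_2\le B$, then
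$$\|s_z\|_2\le2\kappa Bd_\tau+\sqrt{3\kappa\tau\ell d_\tau}.$$
For label distributions and $\tau=1/\ell$, we also have $\|s_z\|_1\le6\kappa C$.

*Proof:* See Appendix H. □

Part 1 covers unequal sample sizes $n_k$, with average $\bar n$ and maximum $n_{\max}$. Take $u_k=n_kp_k$ and the seminorm $\|u-(\mathbf 1^\top u)p\|_1$, where $p$ is the pooled label distribution. Then $d\le C+1$ and $B\le2n_{\max}$. For $\varphi=1$, the sample-weighted EMD is thus at most $4(C+1)n_{\max}/(\bar n\ell)$.

Part 2 does not depend on the ambient dimension. For example, suppose the $j$th eigenvalue of $\Gamma$ is at most $B^2e^{-aj}$ for a fixed $a>0$. Then $\tau=B^2/\ell$ gives imbalance $O(\kappa B\log\ell)$, whereas random grouping guarantees $B\sqrt\ell$.

## VII. Conclusion

In coalitional FL, selfish behavior need not worsen the worst-case order of heterogeneity. A reward built from the population covariance makes every Nash stable partition attain the planner's rate $C/\ell$ when at most half of the devices, or all of them, are recruited. Devices reach this rate in a linear number of moves. Marginal-contribution rewards that know only the mean can leave them at the random rate $\sqrt{C/\ell}$.

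Our analysis treats privacy as a cost and gives no formal privacy guarantee for the posted aggregates. It also assumes verifiable label distributions and approximately known costs. Removing these assumptions remains open.

## Appendix A: Proofs of Propositions 1 and 2

*Proposition 1.* In all three populations, each device holds a single label.

1. Give each label $i<C$ to $K/(2\ell)$ devices, and label $C$ to the rest. For a set of $l\le\ell$ devices and $i<C$, the count $H(i)$ is an integer and $lp(i)\le1/2$. Hence $|H(i)-lp(i)|\ge lp(i)=l/(2\ell)$. Sum over $i<C$ and divide by $l$.

2. Give label $i$ to $K_i\equiv Z-1\pmod Z$ devices. Then $\min_zH_z(i)\le\lfloor K_i/Z\rfloor=K_i/Z-(1-1/Z)$. Sum over $i$.

3. Give each label $i<C$ to $q=\lfloor Z/2\rfloor\ge Z/3$ devices, and label $C$ to the rest. Each label $i<C$ is absent from at least $Z/2$ coalitions, which together contain at least $K/4$ devices. Since $\|s_z\|_1=2\sum_i(l_zp(i)-H_z(i))^+$, we get
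$$D\ge\frac2K\,(C-1)\,\frac K4\cdot\frac qK\ge\frac{C-1}{6\ell}.$$

*Proposition 2.* Let $q_z$ be the label distribution of coalition $z$. Then $\bar c_z=\sum_i\min\{q_z(i),p(i)\}$. The distribution $q_{y\cup z}$ is a convex combination of $q_y$ and $q_z$, so it is at most $q_y+q_z$ in each coordinate. Now apply $\min\{a+b,c\}\le\min\{a,c\}+\min\{b,c\}$, valid for $a,b,c\ge0$. □

## Appendix B: Proof of Theorem 1

Let
$$\Psi=Q+\sum_{k:\,h_k\ne0}W_{kk}\ge0.$$
If an idle device $k$ joins $z$, then $Q$ rises by $2t_z(k)+W_{kk}$. So $\Psi$ rises by $2(t_z(k)+W_{kk})$, which is twice the device's new cost. Every move can be written as leaving, joining, or leaving and then joining. Hence a move that gains $gc_k\varepsilon$ lowers $\Psi$ by exactly $2g/K$. There are finitely many profiles, which proves the first claim.

Each move of Algorithm 1 lowers $\Psi$ by more than $2\gamma/K$, so there are at most $K\Psi_0/(2\gamma)$ moves, where $\Psi_0$ is the initial value. At the random start, the coordinates of each $x_z$ are independent, with mean $0$ and variance $\pi(1-\pi)$. Thus
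$$\mathbb E\Psi_0=Z\pi(1-\pi)\operatorname{tr}W+\varphi\operatorname{tr}W\le2\varphi C.$$
The expected number of moves is at most $K\varphi C/\gamma=Z\ell C/\gamma$.

For an arbitrary start, $W\preceq I$ gives $Q\le\sum_z(l_z+\pi^2K)\le2K$ and $\operatorname{tr}W\le K$. Hence $\Psi_0\le3K$. □

## Appendix C: Proof of Lemma 1

We have $t_z(k)\ge-\delta_k$ and $\sum_kt_z(k)=l_z-\ell$. Both parts of (4) follow.

Stability gives, for all $k$ and all $z\ge1$,
$$t_{h_k}(k)\le t_z(k)+W_{kk}+\gamma/K.\tag{5}$$
For $z=h_k$ this is trivial, since $W_{kk}\ge0$. We claim that
$$\delta_k\le W_{kk}+\gamma/K-t_{h_k}(k).\tag{6}$$
By (5), the right side is at least $\max_z(-t_z(k))$, so it suffices to show that it is nonnegative.

- If $\varphi<1$, the option of staying idle gives $t_{h_k}(k)\le\gamma/K$.
- If $\varphi=1$, then $\sum_zx_z=0$. Hence $\sum_zt_z(k)=0$ and $\max_z(-t_z(k))\ge0$.

This proves (6). Next, since $\mathbf 1_z=x_z+\pi\mathbf 1$,
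$$\sum_kt_{h_k}(k)=\sum_z\mathbf 1_z^\top t_z=Q+\pi\sum_z(l_z-\ell).\tag{7}$$
Summing (6) over $k$ therefore yields
$$\Delta+Q\le\operatorname{tr}W+\gamma+\pi\sum_z(\ell-l_z).$$

If $\varphi=1$, the last sum vanishes, which proves part 2.

If $\varphi<1$, the last term is at most $\pi Z\Delta=\varphi\Delta$ by (4). Since $Q\ge0$, the bound on $\Delta$ follows. Finally, sum $Kt_z(k)\le\gamma$ over the members $k$ of $z$ and use (2). This gives $l_z(l_z-\ell)+s_z^\top Ms_z\le\gamma l_z$. □

## Appendix D: Proofs of Theorems 2 and 3

By (2) and (3),
$$H_z-\ell p=s_z+(l_z-\ell)p=\sum_kt_z(k)\,p_k\ \ge\ -\sum_k\delta_kp_k$$
in each coordinate. The right side does not depend on $z$, and its coordinates sum to $-\Delta$. Hence the common mass is at least $\ell-\Delta$. Also, (3), (4) and $\|v_k\|_1\le2$ give
$$\|s_z\|_1\le2(2\Delta+l_z-\ell).\tag{8}$$

*Theorem 3.* Lemma 1 gives $\Delta\le C+\gamma$. Summing (8) over $z$ and using $\sum_zl_z=Z\ell$ gives $D\le4\Delta/\ell$.

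*Theorem 2.* Lemma 1 gives $\Delta\le\Delta_*$ and $\ell-\Delta_*\le l_z\le\ell+\gamma$. If $\ell<2\Delta_*$, the GEMD bound follows from $\bar d_z\le2$. Otherwise, (8) gives
$$\bar d_z\le2-\frac{2(\ell-2\Delta_*)}{l_z}\le2-\frac{2(\ell-2\Delta_*)}{\ell+\gamma}\le\frac{4\Delta_*+2\gamma}{\ell}.$$

For $\gamma=0$, all payoffs are nonnegative. Using $c_k\le1$, (7) and (4),
$$\sum_kP_k\le-\varepsilon K\sum_kt_{h_k}(k)\le\varepsilon\ell\sum_z(\ell-l_z)\le\varepsilon Z\ell\Delta.$$
When $\varphi\le1/2$, we have $\Delta\le2C$, so this is at most $2C\varepsilon$ per seat. □

## Appendix E: Proof of Theorem 4

Put $w_k=(\Gamma^+)^{1/2}v_k/\sqrt K$, $\sigma_z=\sum_{k\in z}w_k$ and $r=\operatorname{rank}\Gamma\le C-1$. Then
$$Q=\sum_z\|\sigma_z\|_2^2,\qquad \sum_z\sigma_z=0,\qquad \sum_k\|w_k\|_2^2=r,\qquad \sum_k\langle\sigma_z,w_k\rangle v_k=s_z.$$
Exchanging $k\in y$ with $j\in z\ne y$ changes $Q$ by twice
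$$\langle\sigma_z-\sigma_y,w_k-w_j\rangle+\|w_k-w_j\|_2^2 .$$
This expression is nonnegative by hypothesis, and trivially so when $z=y$. Let $g_z(k)\ge0$ be its average over $j\in z$, with $y=h_k$. Expanding gives
$$g_z(k)=\Big(1-\frac2\ell\Big)\langle\sigma_z,w_k\rangle+\frac{\langle\sigma_{h_k},\sigma_z\rangle}{\ell}+a_k+b_z,$$
where
$$a_k=\|w_k\|_2^2-\langle\sigma_{h_k},w_k\rangle,\qquad b_z=\frac1\ell\Big(\sum_{j\in z}\|w_j\|_2^2-\|\sigma_z\|_2^2\Big).$$

The average of $g_z(k)$ over $z$ is $\bar g(k)=a_k+(r-Q)/K$. Thus $\sum_k\bar g(k)=2(r-Q)$. Since the $g_z(k)$ are nonnegative,
$$\sum_{z,k}|g_z(k)-\bar g(k)|\le2Z\sum_k\bar g(k)=4Z(r-Q).$$

Multiply $g_z(k)-\bar g(k)$ by $v_k$ and sum over $k$. Terms that do not depend on $k$ vanish, so
$$\Big(1-\frac2\ell\Big)s_z=\sum_k\big(g_z(k)-\bar g(k)\big)v_k-\frac1\ell\sum_y\langle\sigma_y,\sigma_z\rangle s_y .$$
We have $\|v_k\|_1\le2$, $\|s_y\|_1\le2\ell$ and $\sum_{y,z}|\langle\sigma_y,\sigma_z\rangle|\le(\sum_z\|\sigma_z\|_2)^2\le ZQ$. Therefore
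$$\Big(1-\frac2\ell\Big)\sum_z\|s_z\|_1\le8Z(r-Q)+2ZQ\le8Zr.$$
Dividing by $Z(\ell-2)$ gives $D\le8r/(\ell-2)$. □

## Appendix F: Proof of Corollary 1

Since $\nabla F(\omega^*)=0$, the gradient of coalition $z$'s loss at $\omega^*$ is $\sum_i(s_z(i)/l_z)\nabla f_i(\omega^*)$. Its norm is at most $G\bar d_z$.

A gradient step is a $(1-\eta\mu)$-contraction, and it moves $\omega^*$ by at most $\eta G\bar d_z$. With $q=(1-\eta\mu)^T$, the coalition's model after $T$ steps from $\omega$ is thus within
$$q\|\omega-\omega^*\|+(1-q)G\bar d_z/\mu$$
of $\omega^*$. Averaging replaces $\bar d_z$ by $D$, and iterating gives the first claim. The second follows from $F(\omega)-F(\omega^*)\le\frac\beta2\|\omega-\omega^*\|^2$ and $D\le8C/\ell$. □

## Appendix G: Proof of Theorem 5

In this appendix, $|\cdot|$ applied to a vector denotes the Euclidean norm.

*Populations and states.* Split the labels into $m$ blocks of three. Let
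$$\mathcal T=\Big\{y\in\mathbb R^3:\ \sum_iy_i=0,\ y_i\ge-\tfrac13\Big\}.$$
This triangle has diameter $\sqrt2$ and contains the disc of radius $0.4$ about $0$ in its plane. A device in a block with *offset* $y\in\mathcal T$ has distribution $\frac13\mathbf 1+y$ on that block. We use populations with $2n$ devices per block whose offsets sum to zero. All of them have uniform mean.

Call the coalitions $A$ and $A'$. The *state* of a block is $(a,s)$, where $a$ is the number of its devices in $A$ and $s$ is the sum of their offsets. A state is feasible exactly when $a\in\{0,\dots,2n\}$ and $s\in a\mathcal T\cap(-(2n-a)\mathcal T)$. The $m$ states determine $H_A$ and $H_{A'}$.

Put $\rho=\sqrt n/200\ge2$ and $w=3n/4$. Call a state *skewed* if
$$\psi(a,s)=\frac{|s|^2}{\rho^2}+\frac{(a-n)^2}{w^2}\ge1 .$$

*Claim.* Every feasible skewed state can be realized by offsets such that the state stays skewed after at most one device of the block leaves $A$ and at most one enters $A$.

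Such a change moves $s$ by at most $\sqrt2$ and $a$ by at most $1$. So if $|s|\ge\rho+2$ or $|a-n|\ge w+1$, any realization works.

Otherwise $|s|\le2\rho$ and $|a-n|\le4n/5$, so both $a$ and $2n-a$ are at least $n/5$. Let $e$ be a unit vector in the plane of $\mathcal T$ orthogonal to $s$, and let $\theta=1/20$. Assign offsets as follows:

- The devices in $A$ get $s/a+\xi_ke$, with $\xi_k\in\{\theta,-\theta,-2\theta\}$ summing to zero.
- The devices in $A'$ get $-s/(2n-a)+\xi'_je$, with $\xi'_j\in\{3\theta,-3\theta,-6\theta\}$ summing to zero.

Zero sums are obtained from opposite pairs and at most one triple. Every offset has norm at most $10\rho/n+0.3<0.4$, so it lies in $\mathcal T$.

The numbers $\xi_k$, $\xi'_j$ and $\xi'_j-\xi_k$ all have absolute value at least $\theta$. A departure, an arrival, or both therefore change $s$ to
$$s'=(1-\lambda)s+\xi e,\qquad 0\le\lambda\le10/n,\qquad|\xi|\ge\theta .$$
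It follows that
$$\frac{|s'|^2-|s|^2}{\rho^2}\ge\frac{\theta^2}{\rho^2}-\frac{2\lambda|s|^2}{\rho^2}\ge\frac{100}n-\frac{80}n=\frac{20}n .$$
The second term of $\psi$ falls by at most $2|a-n|/w^2<3/n$. So $\psi$ increases, which proves the claim.

*A stable partition.* The $m$-tuples of feasible skewed states form a nonempty compact set. By upper semicontinuity, $\Phi(H_A)+\Phi(H_{A'})$ attains its maximum on this set. Realize each block of a maximizer as in the claim. Any single move, and any exchange within or across blocks, leads to another tuple in the set. It therefore cannot raise the objective.

*Its heterogeneity.* Suppose both coalitions have at most $3\ell/2$ members. Then $\bar a=l_A/m$ lies in $[n/2,3n/2]$. On a block with state $(a,s)$, the vector $H_A-l_Ap$ equals $\frac{a-\bar a}3\mathbf 1+s$. Its $\ell_1$ norm is at least $\max\{|a-\bar a|,|s|\}$.

If $|a-n|\ge0.6n$, then $|a-\bar a|\ge0.1n\ge0.6\rho$. Otherwise $(a-n)^2/w^2\le0.64$, and skewness gives $|s|\ge0.6\rho$. The two coalitions have opposite imbalances, so
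$$D\ge\frac{0.6\,m\rho}{\ell}=\frac{0.003}{\sqrt n}\ge\frac1{600}\sqrt{\frac C\ell}.$$

*The two variants.* For fixed sizes, maximize only over tuples with $l_A=\ell$. This set is closed under exchanges. It is nonempty, since it contains tuples with $a=n$ and $|s|=\rho$ in every block.

For concave $\Phi$ and even $Z$, take $Z/2$ copies of the pair $(A,A')$. Changes between a copy of $A$ and a copy of $A'$ are covered above. A change between two copies of the same coalition replaces $(H,H)$ by $(H+X,H-X)$ for some vector $X$. By concavity, this does not raise the objective. □

## Appendix H: Proof of Theorem 6

Apply Lemma 1 with $\gamma=0$. It gives $\Delta\le\kappa\operatorname{tr}W$. By (4), we have $\sum_k|t_z(k)|\le2\Delta$ for each $z$ if $\varphi<1$, because $l_z\le\ell$. The same bound holds on average if $\varphi=1$.

*Part 1.* Here $\operatorname{tr}W=d$ and $s_z=\sum_kt_z(k)v_k$. The triangle inequality gives the bound.

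*Part 2.* Let $N=M^{-1}-\Gamma$, so that $\tau I\preceq N\preceq3\tau I$. Then $\operatorname{tr}W=1+\operatorname{tr}(M\Gamma)\le d_\tau$. By (2),
$$s_z=\Gamma Ms_z+NMs_z=\sum_kt_z(k)v_k+NMs_z .$$
The first term is bounded as in part 1. For the second, $N^2\preceq3\tau N$ and $N\preceq M^{-1}$ give
$$\|NMs_z\|_2^2\le3\tau\,s_z^\top Ms_z .$$

If $\varphi<1$, Lemma 1 gives $s_z^\top Ms_z\le l_z(\ell-l_z)\le\ell\Delta\le\kappa\ell d_\tau$. If $\varphi=1$, the average of $s_z^\top Ms_z$ is at most $KQ/Z\le\ell d_\tau$, and we apply Jensen's inequality. This proves the Euclidean bound.

For label distributions, $d_\tau\le C$ and $\|v_k\|_1\le2$. With $\tau=1/\ell$, the two terms have $\ell_1$ norms at most $4\kappa C$ and $\sqrt C\sqrt{3\kappa C}$. Their sum is at most $6\kappa C$. □

## References

[1] N. Zhang, Q. Ma, W. Mao, and X. Chen, "Coalitional FL: Coalition formation and selection in federated learning with heterogeneous data," *IEEE Trans. Mobile Comput.*, 2024, doi: 10.1109/TMC.2024.3375325.

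[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, and V. Chandra, "Federated learning with non-IID data," 2018, arXiv:1806.00582.

[4] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[5] I. Bárány and V. S. Grinberg, "On some combinatorial questions in finite-dimensional spaces," *Linear Algebra Appl.*, vol. 41, 1981.

[6] I. Bárány and B. Doerr, "Balanced partitions of vector sequences," *Linear Algebra Appl.*, vol. 414, 2006.

[7] A. Bellet, A.-M. Kermarrec, and E. Lavoie, "D-Cliques: Compensating for data heterogeneity with topology in decentralized federated learning," in *Proc. SRDS*, 2022.

[8] S. Zeng et al., "Heterogeneous federated learning via grouped sequential-to-parallel training," 2022, arXiv:2201.12976.

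[9] J. Zhang et al., "Fed-CBS: A heterogeneity-aware client sampling mechanism for federated learning via class-imbalance reduction," 2022, arXiv:2209.15245.

[10] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. AAAI*, 2022.

[11] K. Donahue and J. Kleinberg, "Optimality and stability in federated learning: A game-theoretic approach," in *Proc. NeurIPS*, 2021.

[12] C. Hasan, "Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach," 2026, arXiv:2607.26788.

[13] A. Bogomolnaia and M. O. Jackson, "The stability of hedonic coalition structures," *Games Econ. Behav.*, vol. 38, 2002.

[14] A. C. Atkinson, "Optimum biased coin designs for sequential clinical trials with prognostic factors," *Biometrika*, vol. 69, 1982.

[15] K. L. Morgan and D. B. Rubin, "Rerandomization to improve covariate balance in experiments," *Ann. Statist.*, vol. 40, 2012.

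[16] A. M. Krieger, D. Azriel, and A. Kapelner, "Nearly random designs with greatly improved balance," *Biometrika*, vol. 106, 2019.

[17] A. Bhardwaj, H. Gogoi, and V. Narayanan, "Max-$k$-Cut via node features," 2026, arXiv:2608.08499.

[18] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," in *Proc. COLT*, 2019.
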